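# COMPUTING ALL OPTIMAL PARTIAL TRANSPORTS WITHOUT RESCANNING THE COST MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *OT-profile* of two mass distributions on $n$ points records, for every $\alpha$, the least cost of transporting a mass of $\alpha$ between them. It is piecewise linear, and Phatak et al. (2023) compute it in $\tilde O(n^2K)$ time, where $K$ is the number of pieces. We lower this bound to $\tilde O(n^2+nK\min\{d,n\})$, where $d$ measures the degeneracy of the input. In general position $d\le2$, so the time per piece drops by a factor of $n$. For two uniform distributions of any sizes and arbitrary costs, we obtain $O(n^3\log n)$ time, where the earlier bound gives $\tilde O(n^4)$.

If the costs are independent with densities at most $\phi$, we compute the exact profile for arbitrary masses in $\tilde O(n^2\phi)$ expected time. For constant $\phi$ this is near-linear in the input size. A similar bound holds for squared Euclidean costs between noisy high-dimensional points. A polynomial improvement of any of these bounds would give truly subcubic triangle detection, for which only algebraic algorithms are known.

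## 1 INTRODUCTION

In the *optimal partial transport* problem, a prescribed amount of mass must be moved from one distribution to another as cheaply as possible (Figalli, 2010). Leaving some mass behind is useful when the data contain outliers or unlabelled negative examples (Chapel et al., 2020). The right amount to move is seldom known, so one would like to solve the problem for all amounts at once.

Phatak et al. (2023, Theorem 3.6) do this in $\tilde O(n^2K)$ time, using one Hungarian search and one maximum flow for each of the $K$ linear pieces. General methods for parametric minimum-cost flow also pay for at least one pass over the edges per piece; see the survey by Nemesch et al. (2025). For example, the method of Eisner & Severance (1976) with the flow algorithm of Chen et al. (2022) takes $n^{2+o(1)}K$ time. For unit masses the Hungarian algorithm takes $O(n^3)$ time, and faster algorithms are known on the line (Angrick et al., 2026).

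For random costs, Karp (1980) solves one assignment problem with i.i.d. costs in $O(n^2\log n)$ expected time. Brunsch et al. (2015) analyze successive shortest paths when the costs are independent with densities at most $\phi$. On dense graphs their running time is $O(n^5\phi)$.

We now define the problem. We are given demand points $A$ with masses $\mu_a>0$, supply points $B$ with masses $\nu_b>0$, and costs $c(a,b)\ge0$. Let $n=|A|+|B|$ and $m=|A||B|$, and assume $S=\nu(B)\le U=\mu(A)$. A *plan of mass $\alpha$* is a function $\sigma:A\times B\to\mathbb R_{\ge0}$ with total $\alpha$ whose marginals are at most $\mu$ and $\nu$. Its cost is $w(\sigma)=\sum\sigma(a,b)c(a,b)$. The *OT-profile* $\omega$ maps $\alpha\in[0,S]$ to the least cost of a plan of mass $\alpha$. It is convex, and $K$ denotes its number of maximal linear pieces. Arithmetic on real numbers has unit cost.

**Contributions:**

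- *All inputs (Theorem 3.7).* The profile can be computed in $\tilde O(n^2+nK\min\{d,n\})$ time, where $d$ is the degeneracy defined in Section 2. Up to logarithmic factors, this never exceeds the bound of Phatak et al. For all inputs outside finitely many hyperplanes, $d\le2$ and the algorithm takes $O(n^2+nK\log n)$ deterministic time.

- *Empirical distributions (Theorem 3.4).* If all supplies are equal and all demands are equal, $O(n^3\log n)$ time suffices for every cost matrix. Two samples of different sizes can have $K=\Omega(n^2)$, so the worst-case bound for this class falls from quartic to cubic.

- *Noisy inputs (Theorem 4.4).* For arbitrary masses and independent costs with densities at most $\phi$, the expected time is $\tilde O(n^2\phi)$, with no dependence on $K$. For points in $\mathbb R^D$ with Gaussian noise of length about $\rho$, where $D\rho^2\ge C\log n$, it is $\tilde O(n^2\sqrt D/\rho^2)$.

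- *Limits (Theorem 5.2).* Improving any of these bounds polynomially would detect triangles in truly subcubic time.

We do not improve the bound $\tilde O(n^2K)$ for worst-case inputs with $d=\Omega(n)$, such as two uniform samples of equal size. Theorem 5.2 shows that this too would give subcubic triangle detection.

Several ingredients come from earlier work. Our phases are pivots of the classical parametric network simplex method. We use the dummy points of Chapel et al. (2020), and the mass perturbation that underlies the strongly feasible trees of Cunningham (1976). Xu & Ding (2024) achieve linear time per pivot for dynamic optimal transport using Euler tours, in the spirit of Frederickson (1985). Lemma 3.2 is a simpler version of their structure, slower by a logarithmic factor. Our count of augmentations under noise follows the approach of Brunsch et al. (2015), and our reduction resembles those of Abboud & Vassilevska Williams (2014).

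The new parts are the bounds on the total work in terms of $K$, $d$ and the sample sizes, and a method that handles noisy inputs with only $\tilde O(\phi)$ inspections of an average edge over the entire run.

## 2 PRELIMINARIES

Let $G$ be the complete bipartite graph on $A\cup B$ together with two *roots*: a demand vertex $a_0$ joined to all of $B$, and a supply vertex $b_0$ joined to all of $A$. The new edges have cost $0$, and the roots are not adjacent. We call the edges of $A\times B$ *real*.

We extend each plan of mass $\alpha$ to $G$ by sending unused supply to $a_0$ and filling unused demand from $b_0$. Its marginals are then exactly $\mu$ on $A$, $\nu$ on $B$, $S-\alpha$ at $a_0$, and $U-\alpha$ at $b_0$. Its *support* is the spanning subgraph of $G$ formed by the edges with $\sigma>0$.

Dual weights $y$ are *feasible at level $\lambda$* if $y(b_0)=0$, $y(a_0)=-\lambda$, and every edge of $G$ has *slack*
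$$s(a,b)=c(a,b)-y(a)-y(b)\ge0 .$$
The edges of slack $0$ form the *tight graph*. We call $(\sigma,y)$ an *optimal pair* if $y$ is feasible and $\sigma$ is supported on tight edges. The following standard lemma is proved in Section 6.1.

**Lemma 2.1.** *Let $(\sigma,y)$ be an optimal pair of mass $\alpha$ at level $\lambda$. Then $w(\sigma)=\omega(\alpha)$. If $(\sigma',y)$ is an optimal pair of mass $\alpha'>\alpha$, then $\omega$ is linear with slope $\lambda$ on $[\alpha,\alpha']$.*

**Degeneracy:** We use two parameters.

- $g$ is the largest number of rootless components in the support of an optimal partial plan.
- $h$ is the largest number of independent cycles in the tight graph of an optimal pair.

The *degeneracy* is $d=1+g+h$. Note that $g\le n/2$.

A nonempty set $X\subseteq A\cup B$ is *balanced* if $\mu(X\cap A)=\nu(X\cap B)$. Every rootless component of a support is balanced. Hence $g\le1$ if no proper subset of $A\cup B$ is balanced.

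Along a tight cycle, the alternating sum of the costs is zero. Hence $h=0$ if $G$ has no such *zero cycle*. Every cycle contains a real edge, so this is a generic condition on the costs. Thus $d\le2$ outside finitely many hyperplanes, also when we restrict to probability distributions.

**Perturbed masses:** The algorithm replaces each $\mu_a$ by $\mu_a+\iota$, where $\iota>0$ is infinitesimal. A number $x+j\iota$ is stored as a pair and compared lexicographically; $x$ is its *standard part*. The perturbed masses have no balanced set, so

**(P)** every component of the support of a perturbed plan contains a root.

If $(\sigma,y)$ is an optimal pair for the perturbed masses and $\bar\sigma$ is the standard part of $\sigma$, then $(\bar\sigma,y)$ is an optimal pair for the original masses. The symbols $\omega,K,g,h$ always refer to the original masses.

**Known tools:** We use the following results.

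- **(T1)** *Euler-tour trees* (Henzinger & King, 1999; Tarjan, 1997) store a forest with $O(n)$ vertices and a value at each vertex, and are built in $O(n)$ time. Each of the following takes $O(\log n)$ amortized time: linking, cutting, testing connectivity, reading or setting a value, adding a number to all values in a tree, and finding a minimum value in a tree.
- **(T2)** *Dynamic trees* (Sleator & Tarjan, 1983; Goldberg et al., 1991) store a forest whose edges have a residual capacity in each direction. Linking, cutting, finding a bottleneck of a tree path, and pushing flow along that path take $O(\log n)$ amortized time.
- **(T3)** A maximum flow in a network with $p$ vertices and $q$ edges can be found in $O(pq\log p)$ time, using only additions, subtractions and comparisons of capacities (Sleator & Tarjan, 1983).

## 3 EXACT ALGORITHM

The algorithm maintains the following invariant.

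**(I)** $(\sigma,y)$ is an optimal pair for the perturbed masses. The support of $\sigma$ is a forest $F$ with exactly two trees, $T_0\ni a_0$ and $T_1\ni b_0$.

A real edge $(a,b)$ is *crossing* if $b\in T_0$ and $a\in T_1$.

**Initialization step:** Start with the plan of mass $\alpha=0$ and with $y=0$. The two trees are the stars around the roots.

While $\alpha<S$, the algorithm runs a *phase* consisting of two steps. Both roots then have positive marginals, so a crossing edge exists.

**First step (dual update):** Find a crossing edge $e$ of minimum slack $\Delta$. Add $\Delta$ to the weights of the supply vertices of $T_0$, and subtract $\Delta$ from the weights of its demand vertices. The level $\lambda$ rises by $\Delta$.

**Second step (augmentation):** Let $P$ be the path from $a_0$ to $b_0$ in $F+e$. An edge of $P$ is *backward* if it is traversed from its demand end to its supply end. Let $r$ be the least value of $\sigma$ on a backward edge. Subtract $r$ on the backward edges and add $r$ on the other edges of $P$. The mass $\alpha$ rises by $r$.

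The lemmas of this section are proved in Section 6.2.

**Lemma 3.1.** *Each phase has $r>0$, preserves (I), and exchanges $e$ for exactly one backward edge of $P$. Whenever (I) holds,*
$$\alpha=\nu(B\cap T_1)+\mu(A\cap T_0)+\iota\,|A\cap T_0|. \tag{1}$$

The right side of (1) takes finitely many values, so the algorithm terminates.

**Generating the OT-profile:** Call a phase *productive* if it increases the standard part of $\alpha$, and *idle* otherwise. By Lemma 2.1, a productive phase traverses an interval on which $\omega$ has slope $\lambda$. These intervals cover $[0,S]$. Together with $\omega(0)=0$, they determine $\omega$.

**Efficiency analysis:** A direct implementation of the first step scans all $m$ edges. This can be avoided, because dual weights move a whole tree at a time.

**Lemma 3.2.** *After $O(n^2)$ preprocessing, a phase, or a single link or cut in $F$, takes $O(n\log n)$ amortized time. Up to $t$ tight edges can be listed in $O((n+t)\log n)$ time.*

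**Lemma 3.3.** *At most $g$ consecutive phases are idle, and the last phase is productive. If the optimal plan is unique for every $\alpha$, exactly $K$ phases are productive.*

Under this uniqueness assumption, Phatak et al. (2023, Lemma 3.5) obtain $O(n^2K)$ time. The two lemmas give $O(n^2+(g+1)nK\log n)$.

For uniform masses we need no assumption on the costs. By (1), $\alpha$ then depends only on $|B\cap T_1|$ and $|A\cap T_0|$. Since $\alpha$ strictly increases, there are at most $(|A|+1)(|B|+1)$ phases. Lemma 3.2 gives the following.

**Theorem 3.4.** *If all supplies are equal and all demands are equal, the OT-profile can be computed deterministically in $O(n^3\log n)$ time, for arbitrary costs.*

On these inputs $n^2K$ can be of order $n^4$, as product costs in the style of Machol & Wien (1976) show.

**Lemma 3.5.** *Let $\mu$ and $\nu$ be uniform probability distributions on $p$ and $q$ points, with $p$ and $q$ coprime. If the $i$th demand point and the $j$th supply point have cost $ij$, then $K\ge pq/2$.*

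In general, ties among the costs can cause many productive phases at one level. Like Phatak et al., we merge them by a maximum flow. Here the flow can be computed on a network of size $O(h+1)$.

**Third step (after productive phases only):** List the tight graph $H$. It contains a spanning tree of $G$, so it has $n+1+h'$ edges for some $0\le h'\le h$. If the listing shows that $h'>n$, stop and run the algorithm of Phatak et al. instead. Otherwise, replace $\sigma$ by a plan of maximum mass supported on $H$, chosen to have acyclic support.

**Lemma 3.6.** *If $h'\le n$, the third step takes $O((h'+1)n\log n)$ time and preserves (I). The next phase, if there is one, has $\Delta>0$.*

The third step extends the current interval of slope $\lambda$, again by Lemma 2.1. Productive phases now have distinct slopes, so there are exactly $K$ of them. The first assertion of Lemma 3.3 uses only (I) and still applies, so each is preceded by at most $g$ idle phases.

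The total time is therefore $O(n^2+ndK\log n)$ unless the algorithm stops early. If it does stop, then $d>n$, and it has spent only $O(n^2K\log n)$ time. This proves the main theorem.

**Theorem 3.7.** *The OT-profile of an input of degeneracy $d$ can be computed in $\tilde O(n^2+nK\min\{d,n\})$ time. If $d\le n$, the algorithm is deterministic and takes $O(n^2+ndK\log n)$ time for arbitrary real masses and costs. In general position, it takes $O(n^2+nK\log n)$ time.*

## 4 SMOOTHED ALGORITHM

In this section the masses are arbitrary and fixed, and the costs are random. We assume that, almost surely, real edges have positive costs and there is no zero cycle. We omit the third step and implement the first step differently. Proofs are in Section 6.3.

Think of $\lambda$ as time, increasing continuously during each first step, up to a final value $\lambda_{\rm end}$. The slack $s_f(\lambda)$ of an edge $f$ changes at rate $-1$, $0$ or $1$, and the rate is $-1$ exactly when $f$ is crossing. So an edge of slack $s$ can be ignored for $s$ units of time. This rule is wasteful only when $s$ is tiny, and we treat such edges separately.

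Fix a threshold $\varepsilon>0$. To *inspect* a real edge $f\notin F$ at time $\lambda$, cancel its pending event, if any, and compute $s=s_f(\lambda)$.

- If $s>\varepsilon$, the edge *sleeps* and wakes at time $\lambda+s$.
- If $s\le\varepsilon$, the edge is *watched*. If it is also crossing, it is *due* at time $\lambda+s$.

The algorithm inspects all real edges at time $0$ and then repeatedly advances to the earliest event. When an edge wakes, it is inspected. When an edge $e$ is due, the algorithm performs the second step with $e$. It then inspects all other watched edges, and also the edge that left $F$ if that edge is real.

A sleeping edge cannot acquire negative slack before it wakes. A watched edge keeps its rate until the next augmentation. Hence $y$ stays feasible, and a due edge is a crossing edge of slack zero. The algorithm thus performs exactly the phases of Section 3 and returns the exact profile.

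We store $y(b)$ and $-y(a)$ in one copy of (T1), so that advancing time is one addition on $T_0$. We store $\sigma$ in (T2) and the events in a priority queue. Each inspection and each augmentation takes $O(\log n)$ amortized time.

**Efficiency analysis:** Let $\phi\ge1$. Call the costs *$\phi$-spread on an event $\mathcal G$* if they are at most $36$ on $\mathcal G$ and
$$\Pr\big[\mathcal G,\ \lambda\le\lambda_{\rm end},\ 0<s_f(\lambda)\le\eta_f\text{ for all }f\in Z\big]\le\prod_{f\in Z}(\phi\,\eta_f) \tag{2}$$
for every $\lambda\ge0$, every set $Z$ of one or two real edges, and all $\eta_f>0$.

**Lemma 4.1.** *Suppose the costs are $\phi$-spread on $\mathcal G$, and take $\varepsilon=1/(m\phi)$. Then the running time $T$ satisfies $\mathbb E[T\,\mathbf 1_{\mathcal G}]=O(m\phi\log(2m\phi)\log n)$.*

The difficulty in proving (2) is that the dual weights depend on the random costs. The next lemma limits this dependence.

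**Lemma 4.2.** *Let $(\sigma,y)$ and $(\sigma',y')$ be optimal pairs at the same level, for the perturbed masses and for costs $c$ and $c'$ respectively. Let $V$ be a set of at most two vertices. Suppose that each edge in either support has $|c-c'|\le\kappa$ if it meets $V$, and $c=c'$ otherwise. Then $\|y-y'\|_\infty\le4\kappa$.*

We consider two models.

- *Independent costs.* The costs are independent and lie in $[0,1]$. Each has its own density, bounded by $\phi$.
- *Noisy points.* Each $v\in A\cup B$ is a point $x_v=\bar x_v+\xi_v$ in $\mathbb R^D$, and $c(a,b)=\|x_a-x_b\|^2$. The centers $\bar x_v$ are arbitrary points of the unit ball. The $\xi_v$ are independent with law $N(0,(\rho^2/D)I)$. We assume $\rho\le1$ and $D\rho^2\ge C\log n$ for a sufficiently large absolute constant $C$.

**Lemma 4.3.** *In both models, almost surely, real edges have positive costs and there is no zero cycle. Independent costs are $\phi$-spread on the whole probability space. Noisy points give costs that are $(\sqrt D/\rho^2)$-spread on an event of probability at least $1-1/n$.*

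Lemmas 4.1 and 4.3 give the following.

**Theorem 4.4.** *For arbitrary masses and independent costs, the exact OT-profile can be computed in expected time $O(n^2\phi\log(n\phi)\log n)$. For noisy points, given the cost matrix, the same bound holds with $\phi=\sqrt D/\rho^2$, conditioned on an event of probability at least $1-1/n$.*

If also $\rho\ge D^{-1/4}$, the second bound is $\tilde O(n^2D)$. Up to logarithmic factors, this is the time needed to evaluate all pairwise distances directly.

## 5 LOWER BOUNDS

Let $\Gamma$ be a tripartite graph with parts $Q=\{1,\dots,k\}$, $I$ and $J$, each of size $k$. Form four layers $Q,I,J,Q'$, where $Q'$ is a copy of $Q$. Give every node $v$ a demand point $a_v$ and a supply point $b_v$, each of mass $1$. Thus $n=8k$. Assign costs as follows.

- The *own edge* $(a_v,b_v)$ costs $0$ in the middle layers. It costs $6q$ if $v$ is node $q$ of an outer layer.
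- Each edge of $\Gamma$ from a node $u$ to a node $v$ in the next layer gives a *link* $(a_v,b_u)$. It costs $3q-2$ if $u=q\in Q$, costs $1$ if $u\in I$, and costs $3q$ if $v=q\in Q'$.
- Every other real edge costs $6k+1$.

Finally, add arbitrary noise from $[0,1/4]$ to each of these costs. The next two statements are proved in Section 6.4.

**Lemma 5.1.** *The graph $\Gamma$ is triangle-free if and only if, for every integer $j\le4k$, $\omega(j)$ is the total cost of the $j$ cheapest own edges.*

**Theorem 5.2.** *Fix $0<\gamma<1$. Suppose an algorithm computes the OT-profile in one of the following times:*

1. *$O(n^{3-\gamma}+n^{2-\gamma}K)$ for all inputs;*
2. *$O(n^{3-\gamma}+n^{1-\gamma}K)$ for inputs with $d=1$;*
3. *$O(n^{3-\gamma})$ for uniform masses;*
4. *$O(n^{3-\gamma}+n^2\phi^{1-\gamma})$ in expectation for independent costs.*

*Then one call to it, with $O(k^2)$ further operations, detects a triangle in $\Gamma$ in expected time $O(k^{3-\gamma})$.*

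To our knowledge, every truly subcubic algorithm for triangle detection is algebraic. A combinatorial one would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication (Vassilevska Williams & Williams, 2018). Theorem 5.2 does not exclude speedups by algebraic methods such as those of Alman & Vassilevska Williams (2026).

## 6 APPENDIX

### 6.1 DETAILS FOR SECTION 2

**Proof of Lemma 2.1:** For any plan $\tau$ of mass $\beta$, the marginal equations give
$$w(\tau)=\sum_f\tau(f)s(f)+\sum_{a\in A}\mu_ay(a)+\sum_{b\in B}\nu_by(b)-\lambda(S-\beta).$$
The first sum is nonnegative, and it vanishes when $\tau$ is supported on tight edges. Such plans are therefore optimal, and their cost is an affine function of $\beta$ with slope $\lambda$. Apply this to the convex combinations of $\sigma$ and $\sigma'$. □

### 6.2 PROOFS OF SECTION 3

**Proof of Lemma 3.1:** The first step leaves slacks inside each tree unchanged. It lowers a slack only if the edge has its supply end in $T_0$ and its demand end in $T_1$. Since $a_0\in T_0$ and $b_0\in T_1$, these are exactly the crossing edges. So $y$ stays feasible, and all of $F+e$ is tight.

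The edge $e$ is not backward. All backward edges therefore lie in $F$, and $r>0$. The second step preserves nonnegativity and the marginals on $A\cup B$. The first and last edges of $P$ are backward, so both root marginals fall by $r$.

The new support lies in the tree $F+e$ and misses at least one backward edge of $P$. By (P) it has at most two components. It therefore misses exactly one edge, whose removal separates the roots. This proves (I).

Finally, supply equals demand within $T_0$:
$$\nu(B\cap T_0)=\mu(A\cap T_0)+\iota|A\cap T_0|+S-\alpha.$$
This is (1). □

**Proof of Lemma 3.2:** For each $b\in B$, keep a separate copy of $F$ in (T1). In this copy each $a\in A$ has value $c(a,b)-y(a)$, and all other vertices have value $+\infty$. Building the copies takes $O(n^2)$ time. A link or cut is repeated in every copy.

To find $e$, ask for the minimum over $T_1$ in the copy of each $b\in B\cap T_0$, and subtract $y(b)$. To update the weights, add $\Delta$ to $T_0$ in every copy. Explicit lists of $y$, the support of $\sigma$, the two trees and the path $P$ are updated in $O(n)$ time per phase.

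To list the tight real edges at $b$, repeatedly take a minimum of each tree in the copy of $b$, as long as it equals $y(b)$. Set each reported value temporarily to $+\infty$. The $n$ edges at the roots are checked directly. □

**Proof of Lemma 3.3:** During a run of idle phases, $\bar\sigma$ does not change. The mass increases while its standard part stays fixed, so by (1) each phase increases $|A\cap T_0|$.

A phase replaces $T_0$ by a superset if the leaving edge was in $T_1$, and by a subset otherwise. An idle phase thus strictly enlarges $T_0$. Now $T_0$ is a union of components of the support of $\bar\sigma$. It always includes the component of $a_0$ and never that of $b_0$. Since $\bar\sigma$ is optimal, there are at most $g$ other components. The run therefore has length at most $g$.

The coefficient of $\iota$ in (1) is nonnegative. So if $\alpha<S$, the standard part of $\alpha$ is also below $S$. Hence the last phase is productive.

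Now assume that optimal plans are unique, and suppose two successive productive phases have the same level. Let $\bar\sigma^-$, $\bar\sigma$ and $\bar\sigma^+$ be the standard plans before, between and after them. The profile is linear across both phases. Thus some strict convex combination of $\bar\sigma^-$ and $\bar\sigma^+$ is optimal and has the mass of $\bar\sigma$. By uniqueness it equals $\bar\sigma$.

It follows that $\bar\sigma^+$ is supported on the forest $F$ that carries $\bar\sigma$. Equating supply and demand within $T_0$ shows that these two plans have the same mass, a contradiction. Since levels never decrease, productive phases have distinct slopes, and there are $K$ of them. □

**Proof of Lemma 3.5:** For $0\le i<p$ and $0\le j<q$, let $M_{ij}$ be the mass moved between demand points of index above $i$ and supply points of index above $j$. Then $w(\sigma)=\sum M_{ij}$, and $M_{ij}\ge(\alpha-i/p-j/q)_+$. Matching the first $\alpha$ units of the two sides in opposite orders attains all these bounds. Hence
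$$\omega(\alpha)=\sum_{i,j}(\alpha-i/p-j/q)_+ .$$
The numbers $i/p+j/q$ are distinct because $p$ and $q$ are coprime. Those for $(i,j)$ and $(p-1-i,q-1-j)$ sum to less than $2$, so at least half of them are below $1$. Each of these starts a new linear piece. □

**Proof of Lemma 3.6:** We list at most $2n+2$ edges, in $O(n\log n)$ time. Give each edge $(a,b)$ of $H$ capacity $\sigma(a,b)$ from $a$ to $b$, and infinite capacity from $b$ to $a$. Plans supported on $H$ with mass at least $\alpha$ correspond to flows from $a_0$ to $b_0$. The flow value is the gain in mass.

Apply the following reductions for as long as possible:

- Delete a loop, or a non-root vertex of degree one.
- Replace the two edges at a non-root vertex of degree two by one edge, taking the smaller capacity in each direction.

They take $O(n)$ time, preserve the maximum flow value, and do not increase the number of independent cycles. Afterwards every non-root vertex has degree at least three, so the network has $O(h'+1)$ vertices and edges. By (T3) we find a maximum flow in $O((h'+1)^2\log n)$ time. We expand it back to $H$ in $O(n)$ time.

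While the support contains a cycle, shift mass alternately around that cycle until an edge vanishes. This preserves all marginals. It happens at most $h'$ times and takes $O(n)$ time each.

The roots now lie in different components, since otherwise we could augment along the path between them. By (P), invariant (I) holds. The old and new forests each have $n$ of the $n+1+h'$ edges of $H$. So at most $h'+1$ cuts and $h'+1$ links update the structure of Lemma 3.2.

If the next phase had $\Delta=0$, it would produce a plan of larger mass supported on $H$. This contradicts maximality. □

### 6.3 PROOFS OF SECTION 4

**Proof of Lemma 4.1:** During any first step, $a_0$ has a neighbor $b$ in $F$ and $b_0$ has a neighbor $a$ in $F$. Then $y(b)=\lambda$ and $y(a)=0$, so $\lambda\le c(a,b)$. Thus $\lambda_{\rm end}\le36$ on $\mathcal G$. All expectations below include the factor $\mathbf 1_{\mathcal G}$.

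Since there is no zero cycle, the tight graph at an augmentation is exactly $F+e$. Afterwards the only tight edge outside the forest is the edge that left. It was backward, so its demand end lies in the new $T_0$, and it is not crossing. Augmentations therefore occur at distinct times. These times are positive because real edges have positive costs.

*Sleeps.* Consider a completed sleep of length $s>\varepsilon$. During its first half, the slack lies in $[s/2,3s/2]$. The sleep therefore contributes at least $1/3$ to
$$\int_0^{\lambda_{\rm end}}\frac{\mathbf 1[s_f(\lambda)>\varepsilon/2]}{s_f(\lambda)}\,d\lambda .$$
For fixed $\lambda$, the integrand is below $2/\varepsilon$, and by (2) it exceeds $t$ with probability at most $\phi/t$. Its expectation is thus at most $1+\phi\ln(2/\varepsilon)$. The sleeps of one edge are disjoint in time, and at most one is unfinished. The expected number of sleeps is $O(m\phi\log(2/\varepsilon))$.

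*Augmentations.* Let $N$ be the number of augmentations. Let $N'$ count the pairs consisting of an augmentation and a real edge whose slack at that moment lies in $(0,\varepsilon]$.

Consider the time grid $0,\delta,2\delta,\dots$. Assign to each augmentation the last grid point strictly before it. For a fixed outcome and all sufficiently small $\delta$, these grid points are distinct, and at each of them:

- the entering edge has slack in $(0,\delta]$;
- each edge paired with this augmentation in $N'$ has slack in $(0,\varepsilon+\delta]$.

Apply (2) at every grid point in $[0,36]$ and let $\delta\to0$. Fatou's lemma gives
$$\mathbb E N\le\lim_{\delta\to0}\,(36/\delta+1)\,m\phi\delta=36m\phi,$$
$$\mathbb E N'\le\lim_{\delta\to0}\,(36/\delta+1)\,m^2\phi^2\delta(\varepsilon+\delta)=36m^2\phi^2\varepsilon=36m\phi .$$

*Inspections.* There are $m$ initial inspections. At most two inspections per sleep begin or end it. Every other inspection follows an augmentation and leaves its edge watched, so there are at most $N+N'$ of those. Multiplying the total by $O(\log n)$ proves the lemma. □

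**Proof of Lemma 4.2:** Put $\pi=y'-y$ on supply vertices and $\pi=y-y'$ on demand vertices. Then $\pi$ vanishes at both roots. Tightness and feasibility give
$$\pi(b)-\pi(a)\le c'(a,b)-c(a,b)\quad\text{if }\sigma(a,b)>0, \tag{3}$$
$$\pi(a)-\pi(b)\le c(a,b)-c'(a,b)\quad\text{if }\sigma'(a,b)>0. \tag{4}$$

Suppose $\max\pi>4\kappa$. Choose $z\in(0,\max\pi)$ with $|z-\pi(v)|>\kappa$ for all $v\in V$. The set $X=\{v:\pi(v)>z\}$ is nonempty and contains no root.

Suppose $\sigma(a,b)>0$ with $b\in X$ and $a\notin X$. The left side of (3) is positive, so the edge meets $V$. By the choice of $z$, the left side then exceeds $\kappa$, which is impossible. Thus $\sigma$ sends all supply of $X$ into $X$.

The same argument with (4) shows that $\sigma'$ meets all demand of $X$ from within $X$. Hence $X$ is balanced for the perturbed masses, a contradiction. Exchanging the two pairs gives $\min\pi\ge-4\kappa$. □

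**Proof of Lemma 4.3:** *Independent costs.* The alternating cost of a cycle is a nonzero linear form in the costs, so it is almost surely nonzero. Positivity is clear.

Fix $\lambda$ and $Z$, and condition on the costs outside $Z$. In any outcome of the event in (2), the edges of $Z$ have positive slack and lie outside the support. By Lemma 4.2 with $\kappa=0$, all such outcomes have the same dual weights at time $\lambda$. For each $f\in Z$, the cost of $f$ is therefore confined to a fixed interval of length $\eta_f$. Independence gives (2).

*Noisy points.* The alternating cost of a cycle is a polynomial in the points. It is nonzero, because the term $\langle x_a,x_b\rangle$ occurs only in the cost of $(a,b)$. So almost surely there is no zero cycle, and positivity is again clear.

Put $u_v=\xi_v/\|\xi_v\|$. Let $\mathcal G$ be the event that, for all $v$ and $w$,
$$\rho/2\le\|\xi_v\|\le2\rho,\qquad|\langle u_v,\bar x_w\rangle|\le\rho/200,\qquad|\langle u_v,\xi_w\rangle|\le\rho/200\ \ (w\ne v).$$
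By standard Gaussian and spherical tail bounds, each condition fails with probability at most $2e^{-\Omega(D\rho^2)}$. So $\Pr[\mathcal G]\ge1-1/n$ when $C$ is large enough. On $\mathcal G$, all points have norm at most $3$, all costs are at most $36$, and
$$|\langle u_v,x_w\rangle|\le0.01\rho\ \ (w\ne v),\qquad\langle u_v,x_v\rangle\ge0.495\rho. \tag{5}$$

Write the edges of $Z$ as $(a_i,b_i)$ for $1\le i\le|Z|$. Two distinct edges have distinct demand ends or distinct supply ends. The argument is symmetric, so assume that the $a_i$ are distinct.

Let $t_i=\langle u_{b_i},\xi_{a_i}\rangle$. Condition on the noise of all other points and on the component of each $\xi_{a_i}$ orthogonal to $u_{b_i}$. The $t_i$ are then independent Gaussians, each with density at most $\sqrt D/(\rho\sqrt{2\pi})$.

Let $t$ and $t'$ be two values for which the event in (2) holds, and put $\tau=\|t-t'\|_\infty$. Only costs at the points $a_i$ change, and
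$$c'(a_i,b)-c(a_i,b)=(t_i'-t_i)\,\langle u_{b_i},\,x_{a_i}+x'_{a_i}-2x_b\rangle .$$
By (5), the inner product has absolute value at most $0.04\rho$ if $b\ne b_i$, and at least $0.97\rho$ if $b=b_i$.

Neither support contains an edge of $Z$. Lemma 4.2 with $\kappa=0.04\rho\tau$ therefore gives $\|y-y'\|_\infty\le0.16\rho\tau$. For an index $i$ with $|t_i-t_i'|=\tau$, the slack of $(a_i,b_i)$ changes by at least
$$(0.97-2\cdot0.16)\rho\tau\ge\rho\tau/2 .$$

On the event in (2), $t$ is thus a function of the slacks of $Z$, and this function is $(2/\rho)$-Lipschitz in the maximum norm. The admissible values of $t$ have measure at most $\prod_{f\in Z}(2\eta_f/\rho)$. Multiplying by the density bound gives (2) with $\phi=\sqrt D/\rho^2$. □

### 6.4 PROOFS OF SECTION 5

**Proof of Lemma 5.1:** By integrality, $\omega(j)$ is the least cost of a matching with $j$ edges.

Suppose $\Gamma$ is triangle-free. We turn any matching into a set of own edges of the same size and no greater cost. First set aside its edges that are neither own edges nor links. Its links form disjoint paths through the layers. On each maximal path with $\ell\ge1$ links, replace the links by the $\ell$ cheapest own edges of the $\ell+1$ nodes of the path. The result is still a matching, and its cost does not rise:

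- If $\ell\le2$, at most one node lies in an outer layer. Each new edge costs at most $1/4$, while each link costs at least $1$.
- If $\ell=3$, the path runs from $q$ to some $q'\ne q$. The links cost at least $3q+3q'-1\ge6\min\{q,q'\}+2$. The new edges cost at most $6\min\{q,q'\}+3/4$.

Finally, replace the edges set aside by unused own edges, which are cheaper.

Conversely, suppose $q$ lies in a triangle, and take $j=2k+2q-1$. The $j$ cheapest own edges include all those of the middle layers and exactly one of the two own edges of $q$. Replace this one, together with the own edges of the other two triangle vertices, by the three links of the triangle. The removed edges cost at least $6q$, and the links cost at most $6q-1/4$. So $\omega(j)$ is smaller than the stated total. □

**Proof of Theorem 5.2:** The instance has unit masses, so its breakpoints are integers and $K\le4k$. With Lemma 5.1, this settles cases 1 and 3.

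For case 4, draw the noise independently and uniformly from $[0,1/4]$, and divide all costs by $6k+2$. This gives $\phi=O(k)$.

For case 2, give the $i$th real edge noise $2^{-i-2}$. A nonempty signed sum of these numbers is nonzero and less than $1$ in absolute value, so there is no zero cycle. Raise every demand to $1+1/(10k)$. No set is now balanced, so $d=1$. The masses are uniform on each side, so the phase count preceding Theorem 3.4 gives $K=O(k^2)$.

It remains to recover the unit-mass profile. Consider the two-step algorithm on the unit-mass instance. Each edge of $F$ carries the imbalance of the subtree below it. This has the form $x+j\iota$ with $x$ an integer and $|j|\le4k$. Substituting $\iota=1/(10k)$ therefore changes no comparison, and the same phases describe the profile of the modified instance.

By (1), this substitution moves the mass at the end of each phase up from an integer by at most $0.4$. Hence the slope of the modified profile at $x+1/2$ is the slope of the unit-mass profile on $(x,x+1)$. Summing these slopes gives all the values needed in Lemma 5.1. □
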